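# On the Exact Effects of Adversarial Training on Distribution Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training protects a classifier against small input perturbations, but it also changes how much the classifier relies on spurious features. Wang, Pan and Wang studied this effect in a Gaussian model with two attributes. They derived a necessary fixed-point condition for a two-stage proxy of adversarial training and found the sign of the effect numerically.

We analyze adversarial training itself. For any number of attributes and any attack norm, we derive the fixed-point equation of the min–max optimal linear classifier, together with a sharp test for global optimality. We also identify the limit of per-step training with the logistic loss.

For two attributes, we then determine the sign of the effect. Under small $\ell_p$ attacks with $p\ge2$, the harmful correlation strengths form a single interval, in every dimension and for all feature covariances. For scalar features under $\ell_\infty$ attacks, an explicit interval law holds at every budget below the core signal. With isotropic features, $\ell_2$ training is harmful at all such budgets and all correlation strengths exactly when the spurious feature is at least as noisy as the core feature.

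## 1 Introduction

A deployed classifier can fail because its inputs are deliberately perturbed [4], or because a correlation present during training disappears at test time [5]. These failures interact. Moayeri, Banihashem and Feizi [3] showed that adversarial training, the usual defense against the first, can aggravate the second.

Wang, Pan and Wang [1] found exceptions to this tradeoff. They replace adversarial training by a proxy in which a clean classifier is attacked once and a second classifier is fitted to the result. Their main theorem ([1, Theorem 6]) gives an equation that the second classifier must satisfy when there are two attributes. Numerical solutions at identity covariance and budget $0.01$ suggest that $\ell_\infty$ attacks help under moderate bias, and also under strong bias if the core feature is the more separable one.

Three questions remain. Training with an attack that is recomputed at every step is left open in [1]. The equation is only necessary, and we will see that it can have non-optimal solutions. Finally, the sign of the effect is not proved. Our contributions address all three.

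- We characterize the min–max optimal linear classifier and the limit of per-step logistic training, for any number of attributes and any norm. The first characterization includes a global optimality test whose threshold cannot be raised (Theorems 4 and 5).
- We give the phase diagram for small $\ell_p$ attacks in closed form and prove that the proxy is correct to first order (Theorem 6).
- We prove sign laws for $\ell_2$ and $\ell_\infty$ attacks at large budgets (Theorems 7 and 8). They show that the scale of the features, rather than their separability, decides the outcome under extreme bias.

## 2 Related Work

**Spurious correlation in distribution robustness.** The data model and the form of the clean optimal classifier are due to Wang and Wang [2]. The closest work is [1], whose hyperbolic tangent equation we generalize. For linear regression, [3] derives a convex formula for the adversarial loss and studies spurious reliance by minimizing it numerically.

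**Adversarial robustness in Gaussian models.** With one Gaussian per class, the optimal robust classifier is given by a projection [6, 7, 8]. We use that result as a building block. High-dimensional asymptotics of adversarial training, in models without a minority group, appear in [9, 10]. The fact that $\ell_\infty$ training removes features whose mean is below the budget goes back to [11, 12], and the removal statement in Theorem 8(iii) is a version of it.

**Global optimality for nonconvex error rates.** Without an adversary, similar fixed-point equations arise in minimum bit-error-rate detection [13, 14]. Global optimality is obtained there when all margins are nonnegative, which an error below half the smallest group weight guarantees. Our test doubles this threshold and allows a negative margin. Its proof uses the idea that a quasiconvex sum can contain one nonconvex term [15]; see also [16]. Our comparisons of global optimizers are single-crossing arguments in the style of [17].

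## 3 Distribution Robustness under Adversarial Training

### 3.1 Overview

The optimal classifier for the mixture turns out to be the optimal robust classifier for a single Gaussian, whose mean is a weighted average of the group means. We first determine the weights. We then follow how the classifier moves with the budget. All proofs are in the appendix.

### 3.2 Data Modeling

We use the model of [1, 2]. The label $Y$ is uniform on $\{\pm1\}$. The input $Z$ has $N\ge2$ blocks, and the first is the core feature. A group variable $S=(S_2,\dots,S_N)\in\{\pm1\}^{N-1}$, independent of $Y$, records which spurious attributes agree with the label. Group $s$ has probability $r_s>0$, and $r_{\min}=\min_s r_s$. With $X=YZ$,
$$X\mid S=s\ \sim\ \mathcal N(\mu(s),\Sigma),\qquad \mu(c)=[\mu_1,c_2\mu_2,\dots,c_N\mu_N].$$
Here $\mu_n\ne0$ and $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)\succ0$. Put $v_n=\Sigma_n^{-1}\mu_n$. The separability of feature $n$ is $m_n=\mu_n^Tv_n$. Classifiers have the form $\operatorname{sign}(w^Tz)$. We write $|w|_\Sigma=(w^T\Sigma w)^{1/2}$, and $\Phi$ is the standard normal distribution function.

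When $N=2$, the majority group has weight $r_+=\zeta\in(\frac12,1)$, and we set
$$h=\tfrac12\log\frac{\zeta}{1-\zeta},\qquad w_0(k)=[v_1,kv_2],\qquad P(k)=m_1+m_2k^2.$$
Distribution robustness is measured by the accuracy on clean, balanced test data:
$$\operatorname{Bal}(w)=\tfrac12\sum_{s=\pm1}\Phi\big(\mu(s)^Tw/|w|_\Sigma\big).$$

### 3.3 Adversarial Training without a Proxy

Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Throughout, the budget satisfies
$$0\le\epsilon<\epsilon_0:=\min_{c\in[-1,1]^{N-1}}\|\mu(c)\|.$$
For an $\ell_p$ norm, $\epsilon_0=\|\mu_1\|_p$. We therefore exclude only attacks that can erase the core signal entirely.

The optimal attack on $w$ replaces $X$ by $X-\epsilon\Delta$, where $\Delta\in\mathcal A(w):=\arg\max_{\|\Delta\|\le1}w^T\Delta$. We study two objectives. The first is the **robust error**
$$\operatorname{Err}_\epsilon(w)=\sum_s r_s\Phi(-t_s(w)),\qquad t_s(w)=\frac{\mu(s)^Tw-\epsilon\|w\|_*}{|w|_\Sigma}.$$
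The proxy of [1] replaces $\|w\|_*$ here by $\Delta^Tw$, with $\Delta$ frozen at the attack on the clean classifier.

The second is the **robust logistic loss**
$$L(w)=\mathbb E\log\big(1+e^{-w^TX+\epsilon\|w\|_*}\big).$$
Let $g(x)=1/(1+e^x)$. Standard per-step adversarial training ([1, Algorithm 2]), run with stochastic gradient steps on fresh samples $X_j$, is
$$w^{(j+1)}=w^{(j)}+\eta_j\,g\big(\tilde X_j^Tw^{(j)}\big)\tilde X_j,\qquad \tilde X_j=X_j-\epsilon\Delta^{(j)},\quad \Delta^{(j)}\in\mathcal A(w^{(j)}).\tag{1}$$

For either objective, the **gap** is the balanced accuracy of the minimizer at budget $\epsilon$ minus that of the minimizer at budget $0$.

### 3.4 Bayes-Optimal Linear Classifier on Clean Data

The form of the classifier below is from [2]. We also need its dependence on $\zeta$.

**Lemma 1 (Clean classifier).** *Let $N=2$. Up to positive scaling, every minimizer of $\operatorname{Err}_0$ is $w^\#=w_0(\tau)$ with $\tau\in(0,1)$ and*
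$$H(\tau):=\operatorname{artanh}\tau+\frac{m_1m_2\tau}{P(\tau)}=h.$$
*The optimal $\tau$ increases strictly with $\zeta$. It tends to $0$ as $\zeta\to\frac12$ and to $1$ as $\zeta\to1$. Except for at most one value $\zeta^\dagger$, it is unique and $H'(\tau)>0$.*

*The balanced accuracy and the minority accuracy of $w_0(k)$ both have negative derivative for $k>0$.*

Thus $\tau$ measures the severity of the spurious correlation. An interval of values of $\tau$ corresponds to an interval of values of $\zeta$.

### 3.5 Adversarial Perturbation Generation

For $c\in[-1,1]^{N-1}$, let $z(c)$ minimize $(\mu(c)-z)^T\Sigma^{-1}(\mu(c)-z)$ over $\|z\|\le\epsilon$. Define
$$w(c)=\Sigma^{-1}(\mu(c)-z(c)),\qquad D(c)=|w(c)|_\Sigma>0,\qquad f_c(w)=\mu(c)^Tw-\epsilon\|w\|_*.$$

**Lemma 2 (Attack on a single Gaussian; cf. [6, 7]).** *We have $w=w(c)$ if and only if $\Sigma w=\mu(c)-\epsilon\Delta$ for some $\Delta\in\mathcal A(w)$. The vector $w(c)/D(c)$ is the unique maximizer of $f_c$ on $\{|w|_\Sigma\le1\}$. Its group margins are*
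$$t_s(c):=t_s(w(c))=D(c)+\nabla D(c)^T(s-c).$$

### 3.6 Bayes-Optimal Linear Classifier under Adversarial Training

The robust error is not convex. The next lemma supplies the convexity we need.

**Lemma 3 (Convexity at low error).** *Let $F(t)=\sum_sr_s\Phi(-t_s)$. The set $\{t:F(t)\le a\}$ is convex for every $a\in(0,r_{\min}]$.*

**Theorem 4 (Bayes-optimal linear classifier under adversarial training).** *The following hold for any $N$ and any norm.*

*(i) $\operatorname{Err}_\epsilon$ has a minimizer. Every minimizer is a positive multiple of $w(c)$ for a solution of*
$$c=\frac{\sum_s r_s\,e^{-t_s(c)^2/2}\,s}{\sum_s r_s\,e^{-t_s(c)^2/2}}.\tag{2}$$
*For $N=2$, this reads $c=\tanh\big(h-D'(c)[D(c)-cD'(c)]\big)$.*

*(ii) Conversely, if $c$ solves (2) and $\operatorname{Err}_\epsilon(w(c))\le r_{\min}$, then $w(c)$ is the unique minimizer up to positive scaling.*

*(iii) The threshold in (ii) is sharp already for $N=2$ and $\epsilon=0$. For every $\zeta$ and every $a>r_{\min}$, there are $m_1,m_2$ for which (2) has a non-optimal solution with error below $a$.*

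For $N=2$, the term $D'(D-cD')$ is the function $\phi(c)$ of [1, Theorem 6], with the frozen attack replaced by $z(c)$. (The printed formula in [1] has $\tau$ in two places where its derivation gives $c$.)

For the logistic loss, the analogous equations are both necessary and sufficient. Let $G\sim\mathcal N(0,1)$ and $B(t,\rho)=\mathbb E\,g(\rho(t+G))$.

**Theorem 5 (Limit of per-step adversarial training).** *For any $N$ and any norm, the system*
$$c=\frac{\sum_sr_sB(t_s(c),\rho)\,s}{\sum_sr_sB(t_s(c),\rho)},\qquad \sum_sr_s\,\mathbb E\big[(t_s(c)+G)\,g(\rho(t_s(c)+G))\big]=0\tag{3}$$
*has exactly one solution with $\rho>0$. The vector $\rho\,w(c)/D(c)$ is the unique minimizer of $L$. If $\eta_j>0$, $\sum\eta_j=\infty$ and $\sum\eta_j^2<\infty$, then (1) converges to it almost surely from every starting point.*

### 3.7 Distribution Robustness Shift

From now on $N=2$. For an $\ell_p$ attack with $1<p\le\infty$ and dual exponent $q$, define
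$$\kappa=\frac{\|v_2\|_q^q/m_2}{\|v_1\|_q^q/m_1},\qquad J(\tau)=\frac{(\kappa\tau^{q-2}-1)(m_1+m_2\tau^2)}{m_1+\kappa m_2\tau^q}-m_2(1-\tau^2).$$
The ratio $\kappa$ compares how easily the two features are attacked.

**Theorem 6 (Phase diagram at small budgets).** *Let the dimensions and $\Sigma_1,\Sigma_2$ be arbitrary, and let $\zeta\ne\zeta^\dagger$. There is $K>0$, independent of $\epsilon$, such that the gap for the robust error is*
$$KJ(\tau)\,\epsilon+o(\epsilon)\qquad(\epsilon\to0).$$
*The gap of the proxy has the same expansion, with the same $K$. Moreover:*

*(i) If $p\ge2$, then $\{\tau\in(0,1):J(\tau)<0\}$ is an interval, possibly empty, and $J$ has at most two zeros in $(0,1)$.*

*(ii) For $\zeta$ near $\frac12$, we have $J>0$ if $p>2$ and $J<0$ if $p<2$. If $p=2$, then $J\to\kappa-1-m_2$ as $\zeta\to\frac12$.*

*(iii) If $\kappa\ne1$, then $J$ has the sign of $\kappa-1$ for $\zeta$ near $1$.*

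The next two theorems cover the whole range $\epsilon<\epsilon_0$.

**Theorem 7 ($\ell_2$ training at every budget).** *Let $\Sigma_n=\sigma_n^2I$, in any dimension, and consider $\ell_2$ attacks. The following hold for both objectives and any choice of global minimizers.*

*(i) If $\sigma_2\ge\sigma_1$, the balanced and minority accuracies are strictly decreasing in $\epsilon\in[0,\epsilon_0)$, for every $\zeta$.*

*(ii) If $\sigma_2<\sigma_1$, then for every $\epsilon\in(0,\epsilon_0)$ the gap is positive for all $\zeta$ sufficiently close to $1$.*

For $\ell_\infty$ attacks we take scalar features, as in the experiments of [1], but allow arbitrary variances. Without loss of generality $\mu_1,\mu_2>0$, and then $\kappa=\mu_1/\mu_2$. Put $e_n=\epsilon/\mu_n$ and
$$\xi(\tau)=\frac{m_2\tau(e_1m_1+e_2m_2\tau)}{P(\tau)},\qquad J_\epsilon(\tau)=(e_2-e_1\tau)\big(\tau+\coth\xi(\tau)\big)-(1-\tau^2).$$

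**Theorem 8 ($\ell_\infty$ training at every budget).** *Let $0<\epsilon<\mu_1$.*

*(i) Start at the clean classifier $k=\tau$ and follow $\dot k=-\partial_k\operatorname{Err}_\epsilon(w_0(k))$, stopping if $k$ reaches $0$. This flow converges to a multiple of $w(c)$ for a solution $c$ of (2). The resulting change in balanced accuracy has exactly the sign of $J_\epsilon(\tau)$. The limit is the global minimizer if its robust error is at most $1-\zeta$, or if (2) has only one solution.*

*(ii) The harmful set $\{\tau\in(0,1):J_\epsilon(\tau)<0\}$ is an interval, possibly empty, that is bounded away from $0$. It can only shrink as $\epsilon$ grows.*

*(iii) For both objectives, the global minimizer has zero spurious weight and positive gap when $\zeta$ is near $\frac12$. For the logistic loss, the spurious weight vanishes exactly when $(2\zeta-1)\mu_2\le\epsilon$. If $\mu_1\ne\mu_2$, the gap for both objectives has the sign of $\mu_1-\mu_2$ when $\zeta$ is near $1$.*

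## 4 Examples

For $\Sigma=I$, Theorem 7 shows that $\ell_2$ training never improves balanced accuracy at the population level. This supports the suggestion in [1] that the isolated gains in its $\ell_2$ experiments are noise. Theorem 8(iii) proves the two $\ell_\infty$ gains reported there in the limits of weak and extreme bias.

Between these limits, the effect can change sign twice. Take $\Sigma=I$, $\mu_1=3$, $\mu_2=2$ and $p=\infty$. Evaluating $H$ and $J$ gives the following rounded values.

| $\tau$ | $\zeta$ | $J(\tau)$ | Effect of a small budget |
|---|---|---|---|
| 0.25 | 0.921 | 0.65 | helps |
| 0.50 | 0.991 | −1.33 | hurts |
| 0.95 | 0.9999 | 0.11 | helps |

A more separable core feature therefore does not guarantee a gain under strong bias.

Separability and scale also differ once the variances do. Take $(\mu_1,\sigma_1)=(1,\frac13)$ and $(\mu_2,\sigma_2)=(2,2)$. Then $m_1=9m_2$. Since $\mu_1<\mu_2$, $\ell_\infty$ training at any fixed budget in $(0,1)$ still hurts when $\zeta$ is near $1$.

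## 5 Discussion

Adversarial training in this model can be analyzed without a proxy, and its effect has two sources. The attack lowers all margins, which moves weight toward the majority group and favors the spurious feature. It also penalizes whichever feature is easier to attack. The functions $J$ and $J_\epsilon$ give the exact balance between these effects.

**Broader Impact.** Rescaling a feature leaves its separability unchanged but changes $\kappa$. Feature normalization can thus decide whether adversarial training helps or harms a minority group.

**Limitations.** The results concern linear classifiers and population objectives, and the sign laws assume two attributes. The interval laws are proved for the robust error and not for the logistic loss. When neither optimality condition in Theorem 8(i) holds, that statement describes the training flow, whose limit need not be the global minimizer.

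## A Appendix

We use two standard results.

- If nonnegative adapted variables satisfy $\mathbb E[U_{j+1}\mid\mathcal F_j]\le U_j-b_j+d_j$ with summable constants $d_j\ge0$, then almost surely $U_j$ converges and $\sum b_j<\infty$ [18].
- Marginals of log-concave functions are log-concave [19]. In particular, $B(\cdot,\rho)$ is log-concave, and so is the distribution function of a log-concave density.

We also record a computation for $N=2$. Put $R(k)=\|w_0(k)\|_*/\sqrt P$ and $\lambda=m_1m_2P^{-3/2}$. Along $w_0(k)$,
$$t_\pm=\frac{m_1\pm m_2k}{\sqrt P}-\epsilon R,\qquad t_\pm'=\lambda(\pm1-k)-\epsilon R'.\tag{4}$$
The probability weights $\omega_\pm\propto r_\pm e^{-t_\pm^2/2}$ satisfy $\omega_+-\omega_-=\tanh(h-\phi)$, where $\phi=(t_+^2-t_-^2)/4$. Hence $-\partial_k\operatorname{Err}_\epsilon$ is a positive multiple of
$$\tanh\Big(h-\frac{m_1m_2k}{P}+\frac{\epsilon Rm_2k}{\sqrt P}\Big)-k-\frac{\epsilon R'}{\lambda}.\tag{5}$$

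### A.1 Proof of Lemma 1

Theorem 4(i), whose proof does not use this lemma, gives $w^\#=w_0(\tau)$ with $|\tau|<1$ and $H(\tau)=h$. Since $h>0$, we have $\tau>0$.

By (4), on $(0,1)$ the margin $t_+$ increases strictly and $t_-$ decreases strictly. The accuracy advantage of a larger $k$ over a smaller one is therefore strictly increasing in $\zeta$. So optimal values of $\tau$ cannot decrease with $\zeta$, and $H(\tau)=h$ makes the increase strict. The limits follow because $H-\operatorname{artanh}$ is nonnegative and bounded on $(0,1)$.

By (5), the derivative of the training accuracy has the sign of $h-H(k)$. The sign of $H'(k)$ is that of
$$P^2+m_1m_2(m_1-m_2k^2)(1-k^2).$$
This is a quadratic in $k^2$ that is positive at $0$ and $1$. If it has no simple zero in $(0,1)$, then $H$ is strictly increasing and $H'$ vanishes at most once.

Otherwise $H$ increases, decreases, and increases again. At a turning point $h-H$ does not change sign, and a root on the decreasing branch is a strict local minimum of accuracy. Optimal points therefore lie on the two open increasing branches, each of which contains at most one root. By the monotonicity just proved, both branches can be optimal for at most one $\zeta$.

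The last claim follows from (5) with $h=\epsilon=0$, and from $t_-'<0$. ∎

### A.2 Proof of Lemma 2

A point $z$ of the ball $\{\|z\|\le\epsilon\}$ equals the projection $z(c)$ exactly when it maximizes $w^Tz$ over the ball, where $w=\Sigma^{-1}(\mu(c)-z)$. This is the first claim.

For $|u|_\Sigma\le1$,
$$f_c(u)\le(\mu(c)-z(c))^Tu=w(c)^T\Sigma u\le D(c).$$
Both inequalities are equalities at $u=w(c)/D(c)$, and the second is an equality only there.

The distance to a closed convex set is continuously differentiable outside the set, which gives $\partial_nD=\mu_n^Tw_n(c)/D$. The margin formula now follows from $f_s(u)=f_c(u)+\sum_{n\ge2}(s_n-c_n)\mu_n^Tu_n$. ∎

### A.3 Proof of Lemma 3

Put $\gamma_s=r_s\Phi'(t_s)$. We first show that if $F(t)<r_{\min}$, $x\ne0$ and $\sum\gamma_sx_s=0$, then
$$x^T\nabla^2F(t)\,x=\sum_s\gamma_st_sx_s^2>0.\tag{6}$$

For $s\ne s'$ we have $\Phi(-t_s)+\Phi(-t_{s'})<1$, so $t_s+t_{s'}>0$. Thus at most one margin is nonpositive. Since $x$ has at least two nonzero coordinates, (6) is clear unless some margin is negative.

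Suppose $t_o=-\theta<0$. Then $t_s>\theta$ for $s\ne o$, and $F(t)<r_o$ gives $\sum_{s\ne o}r_s\Phi(-t_s)<r_o\Phi(-\theta)$. The function
$$\frac{t\,\Phi(-t)}{\Phi'(t)}=\int_0^\infty e^{-y-y^2/(2t^2)}\,dy$$
is increasing for $t>0$. Hence $\sum_{s\ne o}\gamma_s/t_s<\gamma_o/\theta$. By Cauchy–Schwarz,
$$\gamma_o^2x_o^2=\Big(\sum_{s\ne o}\gamma_sx_s\Big)^2\le\sum_{s\ne o}\frac{\gamma_s}{t_s}\sum_{s\ne o}\gamma_st_sx_s^2<\frac{\gamma_o}{\theta}\sum_{s\ne o}\gamma_st_sx_s^2,$$
which is (6).

Now let $F(t),F(t')\le a<r_{\min}$. Let $M(b)$ be the maximum of $F$ on the segment from $t+b\mathbf1$ to $t'+b\mathbf1$. The function $M$ is continuous and tends to $0$ as $b\to\infty$. If $M(0)>a$, then $M(b)=a$ for some $b>0$. Both endpoints then have $F<a$, so the maximum is interior. This contradicts (6).

For $a=r_{\min}$, apply the result to $t+b\mathbf1$ and $t'+b\mathbf1$ and let $b\downarrow0$. ∎

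### A.4 Proof of Theorem 4

**(i)** Since $\epsilon<\epsilon_0$, the convex hull of the group means is disjoint from the $\epsilon$-ball. By separation, there is a vector $\bar v$ with $f_s(\bar v)>0$ for all $s$.

Each $f_s$ is concave and positively homogeneous, so adding a positive multiple of $\bar v$ increases every $f_s$. The maximum of $\sum_sr_s\Phi(f_s(u))$ over $\{|u|_\Sigma\le1\}$ is therefore attained only on the boundary. Its maximizers are exactly the normalized minimizers of $\operatorname{Err}_\epsilon$.

Let $u$ be one of them. Take probability weights $\omega_s\propto r_s\Phi'(f_s(u))$ and put $c=\sum\omega_ss$, so that $\sum\omega_sf_s=f_c$. For $|u'|_\Sigma\le1$ and $\theta\in[0,1]$, concavity and optimality give
$$\sum_sr_s\Phi\big((1-\theta)f_s(u)+\theta f_s(u')\big)\le\sum_sr_s\Phi(f_s(u)).$$
Differentiating at $\theta=0$ yields $f_c(u')\le f_c(u)$. By Lemma 2, $u=w(c)/D(c)$, and the definition of $c$ becomes (2). For $N=2$, use $(t_+^2-t_-^2)/4=D'(D-cD')$.

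**(ii)** Let $u=w(c)/D(c)$. Suppose that $|u'|_\Sigma=1$ and $\operatorname{Err}_\epsilon(u')\le\operatorname{Err}_\epsilon(u)$. By Lemma 3, $F\le F(t(u))$ on the segment from $t(u)$ to $t(u')$. The derivative of $F$ at the start of this segment is thus nonpositive. By (2), this says $f_c(u')\ge f_c(u)$. Lemma 2 gives $u'=u$.

**(iii)** Here (2) is $H(c)=h$. Choose $c_0\in(0,\tanh h)$ and $m_1>0$ with $\operatorname{artanh}c_0+m_1/c_0<h$. Then $H(c_0)<h$ for every $m_2$, so there is a solution in $(c_0,1)$. As $m_2\to\infty$, its margins $t_\pm$ tend to $\pm\infty$, and its error tends to $1-\zeta=r_{\min}$.

For fixed $x>0$, the competitor $w_0(x\sqrt{m_1}/m_2)$ has limiting error
$$1-\zeta+\zeta\,\Phi(-x-\sqrt{m_1})-(1-\zeta)\,\Phi(-x+\sqrt{m_1}).$$
This is below $1-\zeta$ for large $x$, because the ratio of the two Gaussian tails tends to $0$. The solution is therefore not optimal for large $m_2$. ∎

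### A.5 Proof of Theorem 5

Write $M_w=w^TX-\epsilon\|w\|_*$. The logistic loss is decreasing and strictly convex, $M_w$ is concave in $w$, and $M_w\ne M_{w'}$ almost surely when $w\ne w'$. So $L$ is strictly convex. It is coercive because $L(w)\ge\mathbb E(-w^TX)_+$. It decreases from $0$ in the direction $\bar v$ of A.4. Hence it has a unique minimizer $w^*$, and $w^*\ne0$.

The subgradients of $L$ at $w$ are the vectors $-\mathbb E[g(M_w)(X-\epsilon\Delta)]$ with $\Delta\in\mathcal A(w)$. Put
$$\bar B=\mathbb Eg(M_w),\qquad \gamma=-\mathbb Eg'(M_w)>0,\qquad c=\mathbb E[g(M_w)S]/\bar B.$$
Gaussian integration by parts within each group gives
$$\mathbb E[g(M_w)(X-\epsilon\Delta)]=\bar B\,(\mu(c)-\epsilon\Delta)-\gamma\,\Sigma w.\tag{7}$$
The inner product of (7) with $w$ is $\mathbb E[M_wg(M_w)]$. In group $s$, $M_w$ has the law of $\rho(t_s(w)+G)$ with $\rho=|w|_\Sigma$.

At $w^*$, (7) vanishes for some $\Delta\in\mathcal A(w^*)$. Lemma 2 gives $(\gamma/\bar B)w^*=w(c)$, and (3) follows.

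Conversely, let $(c,\rho)$ solve (3). Take $w=\rho w(c)/D(c)$ and the $\Delta$ of Lemma 2. By the first equation, (7) is a multiple of $\Sigma w$. By the second, it is orthogonal to $w$. It is therefore zero, and $w=w^*$. Since $w^*$ determines $\rho$ and the margins, it also determines $c$.

Finally, (1) is a stochastic subgradient step for $L$ with uniformly bounded second moment. So $U_j=\|w^{(j)}-w^*\|_2^2$ satisfies
$$\mathbb E[U_{j+1}\mid\mathcal F_j]\le U_j-2\eta_j\big(L(w^{(j)})-L(w^*)\big)+O(\eta_j^2).$$
By [18], almost surely $U_j$ converges and $L(w^{(j)})\to L(w^*)$ along a subsequence. That subsequence tends to $w^*$, so $U_j\to0$. ∎

### A.6 Proof of Theorem 6

**The expansion.** Both the optimal classifier and the proxy have the form
$$w=\Sigma^{-1}(\mu(c)-\epsilon\Delta),\qquad \operatorname{artanh}c+\phi=h,\qquad \phi=\frac{(\mu_1^Tw_1-\epsilon\Delta^Tw)\,\mu_2^Tw_2}{|w|_\Sigma^2}.$$
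For the former, $\Delta\in\mathcal A(w)$, by Theorem 4. For the proxy, $\Delta\in\mathcal A(w^\#)$, and the proof of Theorem 4(i) applies with $\Delta^Tw$ in place of $\|w\|_*$.

As $\epsilon\to0$, both objectives converge uniformly to $\operatorname{Err}_0$, whose optimal direction is unique. Hence $c\to\tau$ and $w\to w^\#$. Every limit point of $\Delta$ lies in $\mathcal A(w^\#)$, the subdifferential of $\|\cdot\|_q$ at $w^\#$.

Put $n_i=v_i^T\Delta_i$. The function $(x_1,x_2)\mapsto\|[x_1v_1,x_2v_2]\|_q$ is differentiable at $(1,\tau)$, even when $q=1$. Every limit point of $(n_1,n_2)$ is a subgradient of it there, and so equals its gradient. Thus, for a constant $C_0>0$,
$$n_1\to C_0m_1,\qquad n_2\to C_0m_2\kappa\tau^{q-1}.$$

Define $\alpha=1-\epsilon n_1/m_1$ and $k=(c-\epsilon n_2/m_2)/\alpha$. Then $w=\alpha w_0(k)+w^\perp$, where $w^\perp=O(\epsilon)$ and $\mu_i^Tw_i^\perp=0$. It follows that $|w|_\Sigma^2=\alpha^2P(k)+O(\epsilon^2)$ and $\operatorname{Bal}(w)=\operatorname{Bal}(w_0(k))+O(\epsilon^2)$. Also,
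$$c=k+\epsilon C_0\tau(\kappa\tau^{q-2}-1)+o(\epsilon),$$
$$\phi=\frac{m_1m_2k}{P(k)}-\epsilon C_0\tau\,\frac{m_2(m_1+\kappa m_2\tau^q)}{P(\tau)}+o(\epsilon).$$
Substituting into $\operatorname{artanh}c+\phi=H(\tau)$ gives
$$H(\tau)-H(k)=\epsilon\,\frac{C_0\tau(m_1+\kappa m_2\tau^q)}{(1-\tau^2)P(\tau)}\,J(\tau)+o(\epsilon).$$
By Lemma 1, $H'(\tau)>0$ and $\operatorname{Bal}(w_0(\cdot))$ has negative derivative at $\tau$. The expansion follows.

**The sign of $J$.** As $\tau\to0$, $J$ tends to $+\infty$ if $q<2$, to $\kappa-1-m_2$ if $q=2$, and to $-1-m_2$ if $q>2$. The value $J(1)$ has the sign of $\kappa-1$. Together with Lemma 1, this proves (ii) and (iii).

For (i), put $y=\tau^2$, $P=m_1+m_2y$ and $Q=m_1y^{1-q/2}/\kappa+m_2y$. Then
$$m_1J=\frac{P^2}{Q}-P-m_1m_2(1-y).$$
For $1\le q\le2$, $Q$ is positive and concave in $y$. Hence $P^2/Q=\sup_\theta(2\theta P-\theta^2Q)$ is convex in $y$, and so is $J$. Its negative set is therefore an interval.

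Three zeros would force $J$ to vanish on an interval, and then everywhere by analyticity. But $J(1)=0$ forces $\kappa=1$, and in that case $J(0+)\ne0$. ∎

### A.7 Proof of Theorem 7

The logistic case needs a covariance estimate, because the length of $w$ changes along with its direction.

**Lemma 9 (Tilted logistic margins).** *Let $\rho>0$, $\psi(x)=x/(1+e^{-\rho x})$ and $\delta=2/(4+\rho^2)$. Under $\mathbb E_t$, let $T$ have density proportional to $g(\rho x)e^{-(x-t)^2/2}$.*

*(a) For every $t$, $\operatorname{Cov}_t(T,\psi(T))\ge-\delta$.*

*(b) If $\mathbb E_tT>0$, then $\operatorname{Cov}_t(T,\psi(T))\ge\delta$, and $\mathbb E_{t'}\psi(T)<\mathbb E_t\psi(T)$ for all $t'<t$.*

*Proof.* Write the density as $f=e^{-U}$, and put $y=\rho x$ and $\varsigma=1/(1+e^{-y})$. Then
$$U''=1+\rho^2\varsigma(1-\varsigma),\qquad \psi'=\varsigma+y\varsigma(1-\varsigma).$$
Integration by parts gives $\operatorname{Cov}(T,U')=1$ and $\operatorname{Var}(U')=\mathbb EU''\le1/(2\delta)$. Cauchy–Schwarz then gives $\operatorname{Var}T\ge2\delta$. We also use that two nondecreasing functions of one random variable have nonnegative covariance.

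(a) Suppose first that $\rho^2\le20$, so $\delta\in[\frac1{12},\frac12]$. Using $\delta\rho^2=2-4\delta$ and $\varsigma(1-\varsigma)\le\min(\varsigma,e^y)$,
$$\psi'+\delta U''\ge\delta+\varsigma(1-\varsigma)(y+3-4\delta)\ge\delta-e^{4\delta-4}>0.$$
The last step holds because the concave function $\log\delta-4\delta+4$ is positive at $\frac1{12}$ and $\frac12$. So $\psi+\delta U'$ is increasing, and $\operatorname{Cov}(T,\psi)\ge-\delta$.

Now let $\rho^2\ge20$. The distribution function $W$ of $T$ is log-concave, so $W(x')\le W(x)e^{(x'-x)f(x)/W(x)}$. Therefore
$$x-\mathbb ET\le\mathbb E(x-T)_+=\int_{-\infty}^xW\le\frac{W(x)^2}{f(x)},$$
and $(x-\mathbb ET)f(x)\le1$ for all $x$. Write $\psi(x)=x_+-j(x)$ with $j(x)=|x|/(1+e^{\rho|x|})$. Then
$$\operatorname{Cov}(T,\psi)\ge-\operatorname{Cov}(T,j)\ge-\int_{\mathbb R}j=-\frac{\pi^2}{6\rho^2}\ge-\delta.$$

(b) The density is $e^{bx}$ times an even function, where $b=t-\rho/2$. So $\mathbb E_tT>0$ forces $b>0$. Both $\mathbb E[T\mid|T|]=|T|\tanh(b|T|)$ and $\psi(T)-T/2=\frac12|T|\tanh(\rho|T|/2)$ increase with $|T|$. Hence $\operatorname{Cov}(T,\psi)\ge\frac12\operatorname{Var}T\ge\delta$.

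Next, $\bar\psi:=\mathbb E_t\psi\ge\frac12\mathbb E_tT>0$. The function $\psi$ is nonpositive for $x\le0$ and increasing for $x>0$. So $\psi-\bar\psi$ changes sign exactly once, from negative to positive, at some $x_0$. The quantity $\mathbb E_{t'}[\psi-\bar\psi]$ is a positive multiple of
$$\mathbb E_t\big[(\psi-\bar\psi)\,e^{-(t-t')(T-x_0)}\big]<\mathbb E_t[\psi-\bar\psi]=0.\qquad∎$$

**Reduction to one coefficient.** By Theorems 4 and 5, a minimizer of either objective is a positive multiple of some $w(c)$. Lemma 2 gives $(\Sigma+\chi I)w(c)=\mu(c)$ with $\chi=\epsilon/\|w(c)\|_2$. The minimizer is thus a positive multiple of $w_0(k)$, where
$$k=c\,\frac{1+\chi/\sigma_1^2}{1+\chi/\sigma_2^2}.\tag{8}$$
If $k<0$, replacing $k$ by $-k$ swaps the margins and gives the larger one to the majority, which improves either objective. If $k=0$, the margins are equal, so (2) or (3) gives $c=2\zeta-1\ne0$, contradicting (8). Hence $k>0$ and $c>0$.

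For (i), it suffices by Lemma 1 to show that $k$ increases strictly with $\epsilon$. Here $R^2=(m_1\sigma_1^{-2}+m_2k^2\sigma_2^{-2})/P$, so $\sigma_2\ge\sigma_1$ implies $R'\le0$.

**(i) for the robust error.** Let $k$ and $\tilde k$ be optimal at budgets $\epsilon<\tilde\epsilon$. They are distinct, because (5) is strictly increasing in $\epsilon$ and vanishes at an optimum.

Suppose $\tilde k<k$. Let $t_\pm$ and $\tilde t_\pm$ be their margins, both at budget $\epsilon$. By (4), $t_+-\tilde t_+>t_--\tilde t_-$, so optimality of $k$ forces $t_+>\tilde t_+$. Define
$$\Psi(x)=\zeta\int_{\tilde t_+}^{t_+}\Phi'(t-x)\,dt-(1-\zeta)\int_{t_-}^{\tilde t_-}\Phi'(t-x)\,dt.$$
Optimality of $k$ gives $\Psi(0)\ge0$.

We claim that $\Psi(x)>0$ for $x>0$. This is clear if $t_-\ge\tilde t_-$. Otherwise the first interval lies to the right of the second, since $\tilde t_-<\tilde t_+$. The claim then follows because $\Phi'(t-x)/\Phi'(t)$ is strictly increasing in $t$.

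Take $x=(\tilde\epsilon-\epsilon)R(\tilde k)$. At budget $\tilde\epsilon$, the margins of $\tilde k$ are $\tilde t_\pm-x$, while those of $k$ are at least $t_\pm-x$. So $k$ is strictly better than $\tilde k$ at that budget, a contradiction.

**(i) for the logistic loss.** Use the coordinates $w=\rho\,w_0(k)/\sqrt P$. Away from $0$, $L$ is smooth, with Hessian
$$\mathbb E\big[-g'(M_w)\nabla M_w\nabla M_w^T\big]+\epsilon\bar B\,\nabla^2\|w\|_2\succ0.$$
At the minimizer, its Hessian in $(k,\rho)$ is therefore positive definite. By the implicit function theorem, $dk/d\epsilon$ exists and has the sign of $L_{k\rho}L_{\rho\epsilon}-L_{\rho\rho}L_{k\epsilon}$.

Let $B_\pm=B(t_\pm,\rho)$ and $\omega_\pm=r_\pm B_\pm/\bar B$, so that $\omega_+-\omega_-=c$. In the notation of Lemma 9, let $a_\pm$, $V_\pm$ and $C_\pm$ be $\mathbb ET$, $\operatorname{Var}T$ and $\operatorname{Cov}(T,\psi)$ at $t=t_\pm$. Differentiation under the integral gives
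$$L_k=-\rho\sum r_\pm B_\pm t_\pm',\qquad L_\rho=-\sum r_\pm B_\pm a_\pm,$$
$$\partial_ta=V,\qquad \partial_\rho a=-C,\qquad \partial_\rho\log B=-\mathbb E_t\psi.$$
We have $t_+'>t_-'$, and $a_+>a_-$ because $t_+>t_-$. Stationarity thus gives $\omega_\pm t_\pm'=\pm\nu$ and $\omega_\pm a_\pm=\pm\theta$ with $\nu,\theta>0$. In particular, $a_+>0$.

Put $\bar V=\sum\omega_\pm V_\pm$, $\bar C=\sum\omega_\pm C_\pm$, and
$$\alpha=\partial_t\log B(t_-,\rho)-\partial_t\log B(t_+,\rho),\qquad \beta=\mathbb E_{t_+}\psi-\mathbb E_{t_-}\psi.$$
Log-concavity gives $\alpha\ge0$. Lemma 9 gives $\beta>0$ and $\bar C\ge(\omega_+-\omega_-)\delta>0$.

After dividing by the common positive factor $\bar B$, the second derivatives at the minimizer are
$$L_{k\rho}=\rho\nu\beta,\quad L_{\rho\epsilon}=R(\bar V-\theta\alpha),\quad L_{\rho\rho}=\bar C+\theta\beta,\quad L_{k\epsilon}=\rho(R'-R\nu\alpha).$$
Consequently
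$$L_{k\rho}L_{\rho\epsilon}-L_{\rho\rho}L_{k\epsilon}=\rho R\nu(\beta\bar V+\alpha\bar C)-\rho R'(\bar C+\theta\beta)>0.$$

**(ii)** The margins $t_\pm(w)$ are bounded uniformly in $w$, and $\frac12\Phi(-t)\le B(t,\rho)\le1$. So (2) and (3) both imply, for any norm and any fixed budget,
$$c\to1\quad\text{as}\quad\zeta\to1.\tag{9}$$
The clean coefficient therefore tends to $1$. For $\epsilon>0$, we have $\chi\to\epsilon/\|w(1)\|_2>0$. If $\sigma_2<\sigma_1$, then (8) tends to a limit below $1$. Lemma 1 completes the proof. ∎

### A.8 Proof of Theorem 8

The projection defining $w(c)$ clips each coordinate to $[-\epsilon,\epsilon]$. So $w(c)$ is a positive multiple of $w_0(k)$ with
$$k=\operatorname{sign}(c)\,\frac{(|c|-e_2)_+}{1-e_1}.\tag{10}$$

**(i)** For $k>0$, we have $\epsilon R=(e_1m_1+e_2m_2k)/\sqrt P$ and $\epsilon R'=\lambda(e_2-e_1k)$. By (5), $\dot k$ has the sign of
$$\tanh\Big(h-\frac{m_1m_2k}{P}+\xi(k)\Big)-e_2-(1-e_1)k.\tag{11}$$
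This is negative for large $k$. The scalar flow is therefore bounded and monotone, and it converges.

If the limit $k$ is positive, (11) vanishes there, and (10) shows that $c=e_2+(1-e_1)k$ solves (2). If the limit is $0$, then $\tanh h\le e_2$, and $c=\tanh h$ solves (2).

At $k=\tau$, use $H(\tau)=h$ and the addition formula for $\tanh$. Expression (11) becomes
$$\frac{1-\tau^2}{\tau+\coth\xi}-(e_2-e_1\tau)=-\frac{J_\epsilon(\tau)}{\tau+\coth\xi}.$$
So the limit is below, equal to or above $\tau$ according as $J_\epsilon(\tau)$ is positive, zero or negative. Lemma 1 gives the sign claim, and Theorem 4 gives the optimality claims.

**(ii)** We have $e_2=\kappa e_1$, so $J_\epsilon<0$ for $\kappa\le\tau<1$. On $(0,\kappa]$, write
$$J_\epsilon=e_1(\kappa-\tau)\coth\xi+(1-e_1)\tau^2+e_2\tau-1,$$
$$\frac1\xi=\frac1{e_2m_2}\Big[1+\frac{m_1(\kappa-\tau)}{\tau(m_1+\kappa m_2\tau)}\Big].$$
A product of nonnegative, nonincreasing convex functions has the same three properties. Hence $1/\xi$ has them. The map $x\mapsto\coth(1/x)$ is increasing and convex on $(0,\infty)$, since its derivative $(x\sinh(1/x))^{-2}$ is positive and increasing. So $\coth\xi$ and $(\kappa-\tau)\coth\xi$ also have the three properties.

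Thus $J_\epsilon$ is convex on $(0,\kappa]$, and its negative set there is an interval. If $\kappa<1$, this interval contains $\kappa$ and joins $[\kappa,1)$. Also $J_\epsilon(0+)=+\infty$.

For $\tau<\kappa$, $J_\epsilon(\tau)$ increases with $\epsilon$. Indeed, $e_1$ and $\xi$ are proportional to $\epsilon$, and $x\coth x$ is increasing. The harmful sets are therefore nested.

**(iii)** A zero spurious weight makes the margins equal. This forces $c=2\zeta-1$, and then $2\zeta-1\le e_2$ by (10).

Conversely, let $c=2\zeta-1\le e_2$. Then $k=0$ and $t_\pm=D=(1-e_1)\sqrt{m_1}$. The pair $(c,\rho)=(c,2D)$ solves (3), because $g(2Dx)e^{-(x-D)^2/2}$ is even in $x$. Theorem 5 settles the logistic case.

The same $c$ solves (2), with error $\Phi(-D)<\frac12$. For $\zeta$ near $\frac12$, both $2\zeta-1\le e_2$ and $\Phi(-D)\le1-\zeta$ hold, so Theorem 4(ii) applies. The clean coefficient is positive for both objectives, as shown in A.7. By Lemma 1, the gap is positive.

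Finally, as $\zeta\to1$, (9) and (10) give $k\to(1-e_2)_+/(1-e_1)$, while the clean coefficient tends to $1$. The first limit is below $1$ if $\mu_1>\mu_2$ and above $1$ if $\mu_1<\mu_2$. Lemma 1 gives the sign of the gap. ∎
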